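# The Efficiency of Safe Switching With a Fixed Dwell Time Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safeguard of Lu and Mo overrides an uncertified linear gain with a stabilizing one for $t$ steps whenever their inputs differ by at least a threshold $M$. Under Gaussian noise, the resulting loss in linear-quadratic cost decays super-exponentially in $M$ if the gains and the dwell time $t$ satisfy a common Lyapunov condition. We establish two limits on weakening this condition when $t$ is fixed and $M\to\infty$. Both concern multi-input plants with standard Gaussian noise, whose uncertified gain is exactly optimal. 1) On a family of planar plants, a dwell time four steps shorter than the condition requires makes the loss grow as $M^2$. 2) For every $t$, in a fixed dimension depending on $t$, no algorithm can distinguish plants whose loss is $O(e^{-\gamma M^2})$ for some $\gamma>0$ from plants whose loss is $\Theta(M^2)$. Moreover, the property that the loss tends to zero is $\Sigma^0_2$-hard, so no system of checkable certificates captures it.

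## I. Introduction

A learned feedback gain $K_1$ can be deployed safely if a stabilizing gain $K_0$ stands ready to take over. Lu and Mo [1] hand control to $K_0$ for $t$ steps each time $\|(K_1-K_0)x\|$ reaches $M$. They show that the Linear-Quadratic (LQ) cost is always $O(M^2)$. They also show that, under Gaussian noise, the loss relative to a stabilizing $K_1$ is $O(t^{1/4}e^{-cM^2})$. This second guarantee assumes that $A+BK_1$ and $(A+BK_0)^t$ share a quadratic Lyapunov function.

One might hope to remove that assumption, since a large threshold is rarely reached and noise eventually breaks any oscillation. Failing that, one might hope for an exact test, or a hierarchy of Lyapunov conditions that is exact in the limit. This paper shows that none of these is possible in general. The following results hold for rational multi-input plants with standard Gaussian noise and an optimal $K_1$, with $t$ fixed as $M\to\infty$:

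1. For each $\tau\ge4$, there is a planar plant on which the assumption holds exactly when $t\ge\tau+1$, while the loss is $\Theta(M^2)$ for $t\le\tau-3$ (Theorem 2).
2. For every $t$, there is a computable family of plants of fixed dimension whose loss is either $O(e^{-\gamma M^2})$ or $\Theta(M^2)$, and it is *undecidable* which (Corollary 9). These are the orders of the two bounds in [1].
3. For every $t$, in some fixed dimension, the set of plants whose loss tends to zero is *not recursively enumerable* (Corollary 10). Hence every sufficient condition that can be verified by an algorithm misses some of them.

The last two results follow from Theorem 8, in which the loss at threshold $M$ reports what a given program is doing after $\Theta(\log M)$ steps.

### Related Works

*Safe switching.* The guarantees of [1], of its conference version [2], and of its output-feedback extension [3] all use a common Lyapunov condition. Oscillation at $t=1$ is illustrated by simulation in [2, Example 1] and, for a noise-free planar system, in [4, Appendix B]. Theorem 2 builds on that observation and proves that such oscillation can dominate the long-run cost under noise.

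*Undecidability without noise.* Stability is NP-hard for systems with two linear pieces [5]. It is undecidable for piecewise affine systems [6] and for linear model predictive control [7]. Termination is undecidable for integer loops with two linear pieces [8]. From this literature we borrow the encoding of counters by powers of two and of finite control by block matrices. These results concern exact trajectories and do not determine a stationary cost. In fact, every plant in Theorem 8 has a persistent noise-free oscillation, whether its loss vanishes or diverges.

*Computation under noise.* Dividing the state by $M$ turns $M\to\infty$ into a small-noise limit, and our comparison of entrance and exit rates follows Freidlin and Wentzell [9] in spirit. At a fixed noise level, Braverman, Grigo and Rojas [10] show that noise typically makes the invariant measures of compact systems computable. Uncomputable zero-noise limits are known for Turing machines [11] and cellular automata [12], which have infinitely many memory cells. We know of no earlier result of this kind for finite-dimensional systems with additive Gaussian noise.

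### Outline

Section II states the problem. Section III gives the planar example and the main construction. Section IV derives the undecidability results, and Section V concludes. The lemmas are proved in the appendices.

### Notations

We write $\|\cdot\|$ for the Euclidean and induced norms, $\|v\|_P^2=v^TPv$, and $D^+$ for the pseudoinverse of $D$. A matrix is stable if its spectral radius is below one. Positive constants $c,C$ may change between occurrences. They may depend on the plant and on $t$, but not on $M$, time, or the initial state. The word $\mathtt1^j$ consists of $j$ copies of the letter $\mathtt1$.

## II. Problem Formulation and Switching Strategy

The plant and cost are

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\qquad w_k\sim\mathcal N(0,I)\ \text{i.i.d.},\tag{1}$$

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k=0}^{T-1}\left(x_k^TQx_k+u_k^TRu_k\right).\tag{2}$$

The strategy of [1] acts at *decision times*, the first of which is $0$. If $\|(K_1-K_0)x_k\|<M$ at a decision time $k$, then $K_1$ is applied and $k+1$ is a decision time. Otherwise $k$ is a *trigger*: $K_0$ is applied at $k,\dots,k+t-1$, and the next decision time is $k+t$.

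Let the letter $s_k\in\{\mathtt0,\mathtt1\}$ be the index of the gain applied at time $k$. With $A_i=A+BK_i$, we have $x_{k+1}=A_{s_k}x_k+w_k$. The vector $x_k$ and the number of remaining fallback steps form a Markov chain. "From every state" refers to this chain.

An *instance* is a rational tuple $(A,B,Q,R,K_0,K_1)$ in which $(A,B)$ is controllable, $Q,R\succ0$, $K_0$ is stabilizing, and $K_1$ is the optimal LQ gain. For fixed $t$, its *loss* is

$$\mathcal L(M)=J^{K_1,M,t}-J^{K_1},$$

the cost with the safeguard minus the cost of $u=K_1x$. The super-exponential bound of [1] assumes that, for some $P\succ0$ and $0<\rho<1$,

$$A_1^TPA_1\prec\rho P,\qquad (A_0^t)^TPA_0^t\prec\rho P.\tag{3}$$

The following lemma, a simple case of inverse optimality [13], lets us design the closed loop directly.

**Lemma 1.** *Let $A_0,A_1$ be stable rational $n\times n$ matrices, and let $D$ be a rational diagonal matrix with $\ker D\subseteq\ker(A_1-A_0)$. One can compute an instance with $2n$ inputs such that $A+BK_i=A_i$ and $\|(K_1-K_0)x\|=\|Dx\|$. For this instance and $M\ge1$:*

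1. *$\mathcal L(M)\le CM^2\limsup_k\mathbb P(s_k=\mathtt0)^{1/2}$.*
2. *If, from every state, the expected number of triggers in $T$ steps is at least $\beta T$, then $\mathcal L(M)\ge\beta M^2$.*

## III. Main Theoretical Results

### A. Quadratic Loss Below the Lyapunov Dwell Time

**Theorem 2.** *For an integer $\tau\ge4$, apply Lemma 1 to*

$$A_1=\begin{bmatrix}0&0\\2^\tau&0\end{bmatrix},\qquad A_0=\frac12\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad D=I.$$

*Then (3) is feasible if and only if $t\ge\tau+1$, and $\mathcal L(M)=\Theta(M^2)$ for $1\le t\le\tau-3$.*

*Proof.* Write $x=(x',x'')$. Then $A_0^tx=(2^{-t}(x'+x''),0)$, so $A_0^tA_1$ has the eigenvalue $2^{\tau-t}$. This excludes (3) for $t\le\tau$. For $t\ge\tau+1$, condition (3) holds with $P=\operatorname{diag}(2\cdot4^\tau,1)$ and $\rho=4/5$.

Now let $t\le\tau-3$ and $\theta=2^{-\tau}M$. Call a decision time *active* if $|x'|\ge3\theta/2$ and $\min(|x'|,|x''|)\le2\theta$.

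*a) Persistence.* Suppose that $k$ is active and that all noise coordinates stay within $2\theta$. If $k$ is not a trigger, then $|x''_{k+1}|\ge3M/2-2\theta\ge M$ and $|x'_{k+1}|\le2\theta$. So $k$ or $k+1$ is a trigger at which $|x'+x''|\ge M-4\theta$. After the $t$ fallback steps, $|x''|\le2\theta$ and

$$|x'|\ge2^{-t}(M-4\theta)-2\theta(3-4\cdot2^{-t})\ge2^{-t}M-6\theta\ge2\theta.$$

Thus another active time follows within $t+1$ steps.

*b) Entrance.* From every state, the next decision time is determined and is at most $t$ steps ahead. One coordinate of the state at that time is pure noise. That time is therefore active if the last noise vector has both coordinates within $2\theta$, and its first coordinate has modulus at least $3\theta/2$ and the sign of the term to which it is added. For large $M$, this has probability at least $e^{-3\theta^2/2}$.

Take $T=t\lceil e^{3\theta^2/2}\rceil$. An active time occurs within $T$ steps with probability at least $1/2$. The noise bound in a) fails during the next $T$ steps with probability at most $2Te^{-2\theta^2}\to0$. Hence the expected number of triggers in $2T$ steps is at least $cT$, and Lemma 1 gives both bounds on $\mathcal L$. ∎

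### B. Embedding a Counter Machine

A *two-counter machine* has instructions $1,\dots,\bar q$ and nonnegative integer counters $\chi_1,\chi_2$. An instruction $q$ either halts, or tests whether a counter $\chi_{i(q)}$ is zero. Each outcome specifies a next instruction and an update $(\delta_1,\delta_2)\in\{-1,0,1\}^2$. Only a counter just found positive may be decremented. Some non-halting instructions are declared *marked*. The *run* $q_1,q_2,\dots$ on input $d$ starts at $q_1=1$ with counters $(d,0)$.

We describe $A_0,A_1,D$ by a directed graph:

- Each node $v$ holds a block $x^v$ of the state, which is scalar unless stated otherwise.
- For each $s\in\{\mathtt0,\mathtt1\}$, a node has at most one outgoing $s$-edge. An edge carries a matrix, by default the identity.
- The matrix $A_s$ sends each block along its $s$-edge and adds the blocks that arrive at the same node. A block with no $s$-edge is erased.
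- A *long edge* $v\Rightarrow v'$ is a chain of $t$ $\mathtt0$-edges through $t-1$ private relay nodes. Its matrix is placed on the first edge.
- The diagonal entries of $D$, called *weights*, are $1$ on coordinates declared *tested*, $0$ on the node $y$ below, and $1/G$ elsewhere.

The integer $G$ is fixed in Lemma 4. Put $\Lambda=2^{16}$. The graph has three parts.

*Alarm.* The node $h$ holds a vector in $\mathbb R^4$, the nodes $\omega,\kappa_1,\kappa_2$ are tested, and the edges are

$$h\xrightarrow[\mathtt1]{(G,0,0,0)}l_1\xrightarrow[\mathtt1]{}l_2\xrightarrow[\mathtt1]{}l_3\xrightarrow[\mathtt1]{}\omega,\qquad h\xrightarrow[\mathtt0]{(G,1,1,1)}\omega,$$

$$\omega\overset{3/2}{\Longrightarrow}\kappa_1\Longrightarrow\kappa_2\overset{(1,\,2^{-d},\,1,\,0)^T}{\Longrightarrow}v_{1,0}.$$

*Processor.* These nodes hold vectors $(a,b_1,b_2,e)$. The ratios $b_i/a=2^{-\chi_i}$ will encode the counters, and $e$ is called the *fuse*. A halting instruction $q$ is a single node $v_{q,0}$ without outgoing edges. Any other instruction is a chain of $\mathtt1$-edges $v_{q,0}\to\dots\to v_{q,2q+4}$ with three tests:

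| Node | Tested coordinate | Outgoing long edge |
|---|---|---|
| $v_{q,1}$ | $e$ | to $y$ with matrix $(1/4,0,0,0)$ if $q$ is marked, and none otherwise |
| $v_{q,2q+3}$ | $b_{i(q)}$ | the edge for the outcome "zero" |
| $v_{q,2q+4}$ | $a$ | the edge for the outcome "positive" |

The edge for an outcome with next instruction $q'$ and update $(\delta_1,\delta_2)$ leads to $v_{q',0}$ and carries $\operatorname{diag}(1,2^{-\delta_1},2^{-\delta_2},\Lambda)$.

*Oscillator.* The nodes $o_2,o_3$ are tested, and the edges are

$$y\xrightarrow[\mathtt0\text{ and }\mathtt1]{}o_1\xrightarrow[\mathtt1]{4}o_2\xrightarrow[\mathtt1]{4}o_3,\qquad o_2\overset{1/8}{\Longrightarrow}y,\qquad o_3\overset{1/8}{\Longrightarrow}y.$$

The two edges leaving $y$ agree, so $\ker D\subseteq\ker(A_1-A_0)$.

The intended behavior is as follows. A rare large value at $\omega$ erases the state and starts the machine. The fuse amplifies noise and ends the run after $\Theta(\log M)$ instructions, before the counters are corrupted. If this happens at a marked instruction, the oscillator runs until the next alarm.

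For the outcome of the run to decide the cost, the oscillator must be interrupted at the same rate as the system at rest, up to constants. The two routes from $h$ to $\omega$ arrange this. After the letters $\mathtt{1111}$, and after the letter $\mathtt0$, the value $x_k^\omega$ is respectively

$$\begin{aligned}\Omega_{1,k}&=(G,0,0,0)w^h_{k-5}+w^{l_1}_{k-4}+w^{l_2}_{k-3}+w^{l_3}_{k-2}+w^\omega_{k-1},\\ \Omega_{0,k}&=(G,1,1,1)w^h_{k-2}+w^\omega_{k-1}.\end{aligned}\tag{4}$$

Both have variance $\sigma^2=G^2+4$. The common rate will be of order

$$p=M^{-1}\exp\left(-M^2/(2\sigma^2)\right).$$

To make this precise, put $\ell=2\bar q+4+3t$ and $N=5\ell$. Let $\nu_k=\|(w_{k-N-1},\dots,w_{k-1})\|$, where $w_i=0$ for $i<0$. We use three terms:

- Time $k$ is *quiet* if the preceding $N$ letters are all $\mathtt1$.
- A trigger $k$ is an *$\eta$-alarm* if $\big||x_k^\omega|-M\big|\le\eta$ and $\|x_k^h\|\le\eta$. The other blocks are unrestricted.
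- If the letters from time $k_0$ on label a path $\pi_{k_0},\pi_{k_0+1},\dots$, its *token* is $z_k=x_k^{\pi_k}$. We write $r_k$ for $x_k$ with this block set to zero, and $E_k$ for the matrix on the edge taken at time $k$.

The first lemma shows that noise cannot accumulate away from the token.

**Lemma 3.**

1. *$A_0^{3t+2}=A_1^N=0$. The vector $A_0^{3t}x$ consists of $\frac32x^\omega(1,2^{-d},1,0)^T$ at $v_{1,0}$ and one other block, of norm at most $C\|x^h\|$.*
2. *Along any path, whether its letters arise from the strategy or are imposed,*

$$\|r_k\|+\|z_k-E_{k-1}z_{k-1}\|\le C(\|r_{k_0}\|+\nu_k),\qquad k>k_0.\tag{5}$$

The next two lemmas bound the rate of interruptions from above and from below.

**Lemma 4.** *Let $\epsilon=1/(100t)$. There is an integer $G\ge100\Lambda$, independent of $d$, such that the following hold for $M\ge1$, $\eta>0$ and $k>N$.*

1. *Time $k$ is a quiet trigger with probability at most $Cp$. It is a quiet trigger but not an $\eta$-alarm with probability at most $CMp\,e^{-\eta^2/(2\sigma^2)}$.*
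2. *There is an event $\mathcal B_k$ with $\mathbb P(\mathcal B_k)\le Cp$ and the following property. Suppose that the letters since some time $k_1<k-N$ label a path from $y$ that always leaves $y$ by its $\mathtt1$-edge. Then, outside $\mathcal B_k$,*

$$\begin{gathered}|z_k-E_{k-1}z_{k-1}|\le\epsilon M,\\ \|Dr_k\|\le\epsilon M\ \text{ if }\pi_k\in\{o_1,o_2,o_3\},\qquad \|Dr_k\|<M\ \text{ if }\pi_k=y.\end{gathered}\tag{6}$$

We fix this $G$ from now on.

**Lemma 5.** *For large $M$, from every state, a $1$-alarm occurs within $2N$ steps with probability at least $cp$.*

We say that the fuse *blows* if a trigger occurs while the token is at a node $v_{q,1}$.

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $S\ge1$ be an integer, let $C_12^S\eta\le M$, and put $L=(S+1)\ell+N$. Suppose that time $0$ is an $\eta$-alarm and that $\|w_k\|\le\eta$ for $0\le k<L$.*

*Then the first $3t$ letters are $\mathtt0$, and the token at $v_{1,0}$ at time $3t$ executes $q_1,\dots,q_S$ correctly until the machine halts or the fuse blows. During these instructions:*

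1. *At the fuse test of $q_j$, we have $|e|\le C_1\Lambda^j\eta$. The fuse blows if $|e|\ge M$, and does not blow if $|e|\le M/2$.*
2. *If the machine halts, or the fuse blows at an unmarked instruction, some time in $[1,L]$ is quiet.*
3. *If the fuse blows at a marked instruction, the token reaches $y$ by time $L-N$ with $0.3M\le|z|\le0.4M$.*

The last lemma converts the outcome of a single alarm into a long-run bound.

**Lemma 7.** *Let $M$ be large, $\eta\ge1$, $L\ge1$ and $\varphi\le1/2$. Suppose that, from every $\eta$-alarm, one of the next $L$ times is quiet with probability at least $1-\varphi$. Then, with $C$ independent of $\eta,L,\varphi$,*

$$\limsup_k\mathbb P(s_k=\mathtt0)\le CL\left(\varphi+Me^{-\eta^2/(2\sigma^2)}+p\right).$$

### C. Performance Loss of the Embedded Machine

By Lemma 3, the matrices above satisfy the hypotheses of Lemma 1. The resulting instances give the main theorem.

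**Theorem 8.** *Fix $t\ge1$ and a two-counter machine with marked instructions. From an input $d$ one can compute an instance, with dimension independent of $d$ and with $A_0,A_1$ nilpotent, that has the following properties.*

1. *If the run halts, then $\mathcal L(M)=O(e^{-\gamma M^2})$ for some $\gamma>0$.*
2. *If the run is infinite, there are $\beta>0$ and an integer $j_0$ such that, for all sufficiently large $M$:*
   - *(a) $\mathcal L(M)\le1/M$ if no $q_j$ with $\frac1{32}\log_2M\le j\le\frac12\log_2M$ is marked;*
   - *(b) $\mathcal L(M)\ge\beta M^2$ if $q_j$ is marked for $j=\lfloor\frac1{16}\log_2M\rfloor-j_0$.*

*Proof.* The input affects $(A_0,A_1,D)$ only through the entry $2^{-d}$. This gives computability and the claim about dimension.

*Part 1.* Let $q_S$ be the halting instruction, and take $\eta=M/(2C_1\Lambda^S)$. Under the noise bound of Lemma 6, the fuse cannot blow, so a quiet time occurs within $L$ steps. Here $L$ does not depend on $M$. The noise bound fails with probability at most $CLe^{-\eta^2/4}$. Lemmas 7 and 1 now give the claim.

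*The fuse on an infinite run.* Start from an alarm at time $0$. Impose the letters $\mathtt0^{3t}$, followed by the letters of the correct run with no fuse blowing. Let $e_j$ be the resulting fuse value at the $j$th fuse test. It is an affine function of the noise. Under the hypotheses of Lemma 6, it equals the actual fuse value for $j\le S$, up to and including the first blow.

Let $g\sim\mathcal N(0,1)$ be the noise added to the fuse when the token first reaches $v_{1,1}$. This sample travels with the token, so

$$e_j=\Lambda^{j-1}(g+Y_j),\qquad (Y_j)_{j\ge1}\ \text{independent of }g.\tag{7}$$

*Part 2(a).* Apply Lemma 6 with $\eta=M^{1/4}$ and $S=\lfloor\frac12\log_2M\rfloor$, so that $L=O(\log M)$. For $j<\frac1{32}\log_2M$, we have $C_1\Lambda^j\eta\le C_1M^{3/4}\le M/2$. Hence, among the first $S$ instructions, the fuse can blow only at an unmarked one.

A quiet time therefore follows unless the noise bound fails or $|e_S|<M$. By (7), we may take

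$$\varphi=CLe^{-\eta^2/4}+M\Lambda^{1-S}=O(M^{-7}).$$

Lemmas 7 and 1 give $\mathcal L(M)\le CM^2(M^{-7}\log M)^{1/2}\le1/M$ for large $M$.

*Part 2(b).* Start from any $1$-alarm. Lemma 3 gives $\mathbb E|Y_1|\le C$ and

$$\mathbb E|Y_{j+1}-Y_j|=\Lambda^{-j}\,\mathbb E|e_{j+1}-\Lambda e_j|\le C\Lambda^{-j}.$$

Thus $\mathbb E\sup_j|Y_j|\le C$. Fix $j_0$ such that $\sup_j|Y_j|\le\Lambda^{j_0+1}$ with probability at least $1/2$. Put

$$S=\lfloor\log_\Lambda M\rfloor-j_0,\qquad\lambda=M\Lambda^{1-S}\in[\Lambda^{j_0+1},\Lambda^{j_0+2}).$$

By independence, the event $\{g\in[2\lambda,3\lambda],\ \sup_j|Y_j|\le\lambda\}$ has probability at least some $c_0>0$, for all $M$. On this event, $e_S\ge M$ and $|e_j|\le4M/\Lambda$ for $j<S$.

Take $\eta=M^{1/4}$ and $T=\lfloor c_1/p\rfloor$, with $c_1>0$ small. By Lemma 4 and a union bound, with probability at least $c_0/2$ this event occurs, the noise bound of Lemma 6 holds, and no $\mathcal B_k$ with $N<k\le T$ occurs.

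The fuse then blows at $q_S$, which is marked. So the token reaches $y$ at a time $k_1=O(\log M)$. As long as it follows the oscillator and leaves $y$ by the $\mathtt1$-edge, (6) holds up to time $T$. For $k\le k_1+N$, this follows from (5), whose right side is $O(M^{1/4})$. For later $k$, it follows from Lemma 4.

We check that (6) keeps the token in the oscillator. Suppose that $0.1M\le|z|\le0.6M$ at $y$.

- There is no trigger at $y$ or $o_1$. The token reaches $o_2$ with $0.35M\le|z|\le2.45M$.
- A trigger at $o_2$ requires $|z|\ge0.99M$. If there is none, then $|z|<M$, and the token reaches $o_3$ with $1.39M\le|z|\le4.01M$, which causes a trigger.
- In both cases, $0.99M\le|z|\le4.01M$ at the trigger. The long edge divides by $8$ with total error at most $t\epsilon M=0.01M$. So the token returns to $y$ with $0.1M\le|z|\le0.6M$.

Each cycle contains a trigger and takes at most $t+3$ steps. Hence there are at least $cT$ triggers before time $T$.

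Finally, by Lemma 5, from every state a $1$-alarm occurs within $T$ steps with probability at least $1-(1-cp)^{\lfloor T/(2N)\rfloor}$, which is bounded away from zero. The expected number of triggers in $2T$ steps is therefore at least $cT$, and Lemma 1 completes the proof. ∎

## IV. Consequences for Certifying Efficiency

We use two classical facts. First, a two-counter machine started at $(2^i,0)$ can simulate, step by step, any given register machine on input $i$ [14, Ch. 14]. Second, if $W_i$ is the $i$th recursively enumerable set, then $\{i:W_i\text{ is finite}\}$ is $\Sigma_2^0$-complete [15, Ch. IV].

**Corollary 9.** *For every $t\ge1$, there is a computable sequence of instances of one fixed dimension, each satisfying either $\mathcal L(M)=O(e^{-\gamma M^2})$ for some $\gamma>0$, or $\mathcal L(M)=\Theta(M^2)$. No algorithm decides which alternative holds.*

*Proof.* Take a machine with an undecidable halting set and mark all its non-halting instructions. Apply parts 1 and 2(b) of Theorem 8. The upper bound $O(M^2)$ comes from Lemma 1. ∎

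This alone would leave room for a hierarchy of sufficient conditions that eventually certifies every instance with vanishing loss. The next corollary excludes that too.

**Corollary 10.** *For every $t\ge1$, there is a dimension in which the set of instances with $\mathcal L(M)\to0$ is $\Sigma_2^0$-hard. In particular, neither this set nor its complement is recursively enumerable.*

*Proof.* Take a machine that, on input $2^i$, runs forever, enumerates $W_i$ without repetition, and executes one marked instruction per element. If $W_i$ is finite, part 2(a) of Theorem 8 gives $\mathcal L(M)\to0$. Otherwise, part 2(b) gives $\limsup_M\mathcal L(M)/M^2>0$. ∎

If finite certificates can be checked by an algorithm, the instances that possess one are recursively enumerable. So every sound certificate system for $\mathcal L(M)\to0$ is incomplete, including those based on matrix inequalities or sums of squares of unbounded degree.

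Tuning by trial and error is suggested in [3, Remark 11]. Theorem 8 shows that good performance at one threshold need not carry over to larger ones.

**Corollary 11.** *For every $t\ge1$, there is an instance with $\liminf_{M\to\infty}\mathcal L(M)=0$ and $\limsup_{M\to\infty}\mathcal L(M)/M^2>0$.*

*Proof.* On input $1$, let the machine repeatedly multiply a counter by $100$ and execute one marked instruction after each multiplication. The ratio of consecutive marked times tends to $100$. The endpoints of the window in part 2(a) have ratio $16$, so parts 2(a) and 2(b) each apply for arbitrarily large $M$. ∎

**Remark 12.** These results are consistent with [1]. In the instances of Theorem 8, raising the dwell time to $3t+2$ makes (3) feasible, since $A_0^{3t+2}=0$. The construction also uses the exact equality of the variances in (4), and we make no claim about generic plants.

## V. Conclusion

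For multi-input plants with standard Gaussian noise and a fixed dwell time, the Lyapunov condition of [1] cannot be dropped, even when the primary gain is optimal. On some planar plants it is within four steps of being necessary. In higher dimension, no algorithmically verifiable condition characterizes the vanishing of the loss. The corresponding questions for single-input plants and for heavy-tailed noise are left open.

## Appendix A: Proof of Lemma 1

Let $B=[(A_1-A_0)D^+\ \ I]$ and $\Delta=[D\ \ 0]^T$, so that $B\Delta=A_1-A_0$. Solve $P=A_1^TPA_1+I$, choose an integer $\mu>\|B^TPA_1\|^2$, and set

$$R=\mu I,\quad K_1=-\mu^{-1}B^TPA_1,\quad K_0=K_1-\Delta,\quad A=A_1-BK_1,\quad Q=I-K_1^TRK_1.$$

These matrices are rational, $Q\succ0$, and $A+BK_i=A_i$. Controllability holds because $B$ has full row rank. With $H=R+B^TPB\succeq I$, expansion gives

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-K_1x\|_H^2.\tag{8}$$

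Thus $P$ is the stabilizing Riccati solution, $K_1$ is optimal, and $J^{K_1}=\operatorname{tr}P$.

As in [1], the switched system satisfies $x_{k+1}=A_0x_k+B(u_k-K_0x_k)+w_k$ with $\|u_k-K_0x_k\|\le M$. Stability of $A_0$ and Minkowski's inequality give $\mathbb E\|x_k\|^4\le CM^4$. Taking expectations in (8) and telescoping,

$$\mathcal L(M)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\left[\|\Delta x_k\|_H^2\,\mathbf 1_{\{s_k=\mathtt0\}}\right].$$

Part 1 follows by Cauchy–Schwarz. Each trigger contributes at least $M^2$, so part 2 follows from the Markov property. ∎

## Appendix B: Proof of Lemma 3

*Part 1.* Paths of $\mathtt1$-edges have length at most $2\bar q+4$. Paths of $\mathtt0$-edges outside the alarm have length at most $t+1<3t$. Those starting in the alarm stop at $v_{1,0}$, which has no $\mathtt0$-edge. This node is $3t$ steps from $\omega$ and $3t+1$ steps from $h$. The claims follow.

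*Part 2.* We show that two paths of length $N$ with the same label end at the same node. This is the synchronization property used in symbolic dynamics [16]. Paths with the same label stay together once they meet, so it suffices to find a meeting.

Call $y$ and the nodes $v_{q,0}$ *entries*. Within $\ell$ steps, each path reaches an entry. From then on it consists of passes between entries, each of length at most $\ell$, with the following labels:

- $\mathtt1^{2q+3}\mathtt0^t$ or $\mathtt1^{2q+4}\mathtt0^t$, from $v_{q,0}$ to a processor entry;
- $\mathtt1\mathtt0^t$, from $v_{q,0}$ to $y$;
- $s\mathtt1\mathtt0^t$ or $s\mathtt{11}\mathtt0^t$ with $s\in\{\mathtt0,\mathtt1\}$, from $y$ to $y$.

Suppose that, after its first $\ell$ letters, the label contains a factor $\mathtt0\mathtt1^j\mathtt0$ with $j\ge5$. Both paths read its last letter at $v_{q,j}$, where $q$ is determined by $j\in\{2q+3,2q+4\}$. So they meet.

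Otherwise, both paths have reached $y$ by step $3\ell$, and a factor $\mathtt{10}$ occurs in the next $\ell$ letters. In the oscillator, the $\mathtt0$ of such a factor always begins a long edge into $y$. So the paths meet at $y$ by step $5\ell$.

By linearity, each block of $x_{k_0}$ and of each noise vector either travels along the unique path with the subsequent letters, or is erased. After $N$ steps it has therefore joined the token or vanished. Thus $r_k$ involves only $w_{k-N},\dots,w_{k-1}$, together with $r_{k_0}$ if $k<k_0+N$. Its coefficients are products of at most $N$ edge matrices. Finally,

$$z_k-E_{k-1}z_{k-1}=(A_{s_{k-1}}r_{k-1}+w_{k-1})^{\pi_k},$$

which proves (5). ∎

## Appendix C: Proof of Lemma 4

For $i=0,1$, let $\nu_{i,k}$ be the norm $\nu_k$ with the five scalar samples appearing in $\Omega_{i,k}$ omitted. It is independent of $\Omega_{i,k}$.

*a) Locating the amplified noise.* At a quiet time, $x_k=\sum_{i=1}^NA_1^{i-1}w_{k-i}$. In the setting of part 2, Appendix B shows that $r_k$ and $z_k-E_{k-1}z_{k-1}$ involve only the samples counted in $\nu_k$.

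Each sample sits at no more than one node. Its coefficient is bounded independently of $G$ and $d$, unless it has used an edge leaving $h$. In that case we call it *amplified*. A path uses at most one such edge, so a weight $1/G$ cancels the amplification.

At a quiet time, amplified samples sit only at $l_1,l_2,l_3$ and $\omega$.

In part 2, the letters consist of blocks $\mathtt{11}\mathtt0^t$ and $\mathtt{111}\mathtt0^t$. Since $\mathtt1^4$ does not occur, no amplified sample reaches $\omega$ through $l_3$. Since $\mathtt0^{t+1}$ does not occur, none reaches $\kappa_1$ or any later node. Thus amplified samples sit at nodes of weight $1/G$, or at $\omega$ just after a letter $\mathtt0$. The latter is impossible when $\pi_k\in\{o_1,o_2,o_3\}$.

Consequently there is $C_0\ge1$, independent of $G$ and $d$, such that

$$\|Dx_k\|^2\le\Omega_{1,k}^2+C_0^2\nu_{1,k}^2\tag{9}$$

at quiet times, while in part 2,

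$$\begin{gathered}|z_k-E_{k-1}z_{k-1}|\le C_0\nu_k,\\ \|Dr_k\|\le C_0\nu_k\ \text{ at }o_1,o_2,o_3,\qquad \|Dr_k\|^2\le\Omega_{0,k}^2+C_0^2\nu_{0,k}^2\ \text{ at }y.\end{gathered}\tag{10}$$

Choose an integer $G\ge\max(100\Lambda,2C_0/\epsilon)$.

*b) Gaussian estimates.* Write $\Omega=\Omega_{i,k}$ and $Z=C_0\nu_{i,k}$. Since $\sigma\ge2C_0$, we have $\mathbb Ee^{Z^2/\sigma^2}<\infty$. Condition on $Z$, and use the bounds $\mathbb P(\Omega^2\ge u)\le e^{-u/(2\sigma^2)}$ and $\mathbf1_{\{Z>\eta\}}\le e^{(Z^2-\eta^2)/(2\sigma^2)}$. This gives

$$\mathbb P(\Omega^2+Z^2\ge M^2,\ Z>\eta)+\mathbb P(|\Omega|>M+\eta)\le Ce^{-(M^2+\eta^2)/(2\sigma^2)}.\tag{11}$$

On $\{Z\le M/2\}$, Mills' inequality bounds the conditional probability of $\Omega^2\ge M^2-Z^2$ by $Cp\,e^{Z^2/(2\sigma^2)}$. Together with (11) at $\eta=M/2$, this yields

$$\mathbb P(\Omega^2+Z^2\ge M^2)\le Cp.\tag{12}$$

*c) Conclusion.* Take $i=1$. By (9), a quiet trigger has $\Omega^2+Z^2\ge M^2$. If also $Z\le\eta$ and $|\Omega|\le M+\eta$, then $|\Omega|\ge M-\eta$ and $\|x_k^h\|=\|w_{k-1}^h\|\le\eta$, so the trigger is an $\eta$-alarm. Part 1 follows from (11) and (12).

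For part 2, put

$$\mathcal B_k=\{C_0\nu_k>\epsilon M\}\cup\{\Omega_{0,k}^2+C_0^2\nu_{0,k}^2\ge M^2\}.$$

The first event has probability at most $Ce^{-\epsilon^2M^2/(4C_0^2)}\le Ce^{-M^2/\sigma^2}\le Cp$. The second is covered by (12). Outside $\mathcal B_k$, (10) implies (6). ∎

## Appendix D: Proof of Lemma 5

Start from any state at time $0$. We use two facts: $\mathbb P(M\le\Omega_{i,k}\le M+1)\ge cp$, and the noise orthogonal to the coefficient vector of $\Omega_{i,k}$ is independent of $\Omega_{i,k}$.

*Case 1: $\mathbb P(s_1=\dots=s_N=\mathtt1)\ge1/2$.* Put $k=N+1$. At a quiet time the state is a fixed linear function of the last $N$ noise vectors. So with probability at least $1/4$, time $k$ is quiet and $\|x_k\|\le C$.

Independently, with probability at least $cp$, we have $\Omega_{1,k+5}\in[M,M+1]$ and the orthogonal component of $(w_k,\dots,w_{k+4})$ has norm at most $1$. Inductively, at times $k+1,\dots,k+4$ the state then consists of a bounded part and one block of norm at most $M+C$, located at $h,l_1,l_2,l_3$ in turn. Hence $\|Dx\|\le M/G+C<M$, and no trigger occurs at $k,\dots,k+4$. Time $k+5$ is a $1$-alarm.

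*Case 2: otherwise.* For some fixed $i\in[1,N+t]$, the event $F$ that $i$ is the last step of a fallback period has probability at least $\alpha=1/(2(N+t))$.

If $t\ge2$, then $F$ does not depend on $w_{i-1}$. If $t=1$, then $F=\{\|Dx_i\|\ge M\}$, and $w_{i-1}^h$ enters only through the term $\|w_{i-1}^h\|^2/G^2$. In both cases, $\mathbb P(F\mid w_{i-1}^h)$ is a nondecreasing function of $\|w_{i-1}^h\|$.

Choose $\varrho$ with $\mathbb P(\|w_{i-1}^h\|>\varrho)\le\alpha/2$. By monotonicity, $\mathbb P(F\mid w_{i-1}^h)\ge\alpha/2$ whenever $\|w_{i-1}^h\|\ge\varrho$.

Let $F'$ be the event that $\Omega_{0,i+1}\in[M,M+1]$ and the orthogonal component of $(w_{i-1}^h,w_i^\omega,w_i^h)$ has norm at most $1$. On $F'$, we have $\|w_{i-1}^h\|\ge GM/\sigma^2-1\ge\varrho$ for large $M$. Since $F$ does not depend on $w_i$,

$$\mathbb P(F\cap F')\ge\frac\alpha2\,\mathbb P(F')\ge cp.$$

On $F\cap F'$, time $i+1$ is a $1$-alarm. ∎

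## Appendix E: Proof of Lemma 6

By symmetry, assume $x_0^\omega>0$. The nodes $\kappa_1$ and $\kappa_2$ hold $\frac32M+O(\eta)$ at times $t$ and $2t$, respectively. For large $C_1$, both times are triggers. By Lemma 3, at the decision time $3t$,

$$z_{3t}=\tfrac32M(1,2^{-d},1,0)^T+O(\eta),\qquad\|r_{3t}\|=O(\eta).$$

While the token follows a path, (5) shows that $\|r_k\|\le C\eta$ and that each edge matrix is applied with error at most $C\eta$. An instruction takes at most $\ell$ steps. It multiplies each of $a,b_1,b_2$ by at most $2$, and multiplies $e$ by $\Lambda$. So if the first $j-1$ instructions were executed correctly, then along the chain of $q_j$,

$$\left\|(a,b_1,b_2)-\tfrac32M(1,2^{-\chi_1},2^{-\chi_2})\right\|\le C2^j\eta,\qquad|e|\le C\Lambda^j\eta.$$

Take $C_1\ge C$ so large that the first error, and each $O(\eta)$ term in this proof, is at most $M/100$.

The fuse had modulus below $M$ at its previous test, if there was one. Hence $|e|\le2\Lambda M$ and $\|z\|\le3\Lambda M$. Since $G\ge100\Lambda$, the untested coordinates of the token and the remainder $r_k$ together contribute at most $0.04M$ to $\|Dx_k\|$. A decision time is therefore a trigger if the token has a tested coordinate of modulus at least $M$. It is not a trigger if that modulus is at most $0.9M$, or if the token has no tested coordinate. This proves claim 1.

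At the counter test, $|b_{i(q_j)}|\ge1.49M$ if the counter is zero, and $|b_{i(q_j)}|\le0.76M$ otherwise. In the latter case, the next node causes a trigger because $a\ge1.49M$. The token thus takes the correct long edge, which completes the induction.

In the situation of claim 2, the token is erased. The state then stays $O(\eta)$ for $t+N$ steps, so no new trigger occurs and a quiet time is reached by time $L$.

In the situation of claim 3, the token reaches $y$ by time $S\ell+1+t\le L-N$, with value $a/4+O(\eta)\in[0.3M,0.4M]$. ∎

## Appendix F: Proof of Lemma 7

For $k>L+N$, let $U_k$ be the event that no time in $[k-L,k]$ is quiet. On $U_{k+1}\setminus U_k$, time $k-L$ is a quiet trigger and none of the next $L$ times is quiet. Lemma 4 and the Markov property give

$$\mathbb P(U_{k+1}\setminus U_k)\le\zeta:=Cp\left(\varphi+Me^{-\eta^2/(2\sigma^2)}\right).$$

Put $L'=L+2N$. Every $1$-alarm is an $\eta$-alarm. So by Lemma 5, whatever the past, a quiet time occurs in $(k,k+L']$ with probability at least $cp/2$.

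If $U_{k+L'}$ holds, then either $U_j$ holds for all $j\in[k,k+L']$, or $U_{j+1}\setminus U_j$ occurs for some $j\in[k,k+L')$. Therefore

$$\mathbb P(U_{k+L'})\le(1-cp/2)\,\mathbb P(U_k)+L'\zeta,$$

and so $\limsup_k\mathbb P(U_k)\le2L'\zeta/(cp)$.

Finally, if $s_k=\mathtt0$ and $U_k$ fails, the last quiet time in $[k-L,k]$ is a trigger. By Lemma 4, this has probability at most $C(L+1)p$. Adding the two bounds proves the lemma. ∎
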